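\documentclass[12pt]{article}
\usepackage{amsmath}
\newcommand{\opt}{\mbox{\sc OPT}}
\newcommand{\gain}{\mbox{\rm gain}}
\newcommand{\rate}{\mbox{\rm rate}}

\begin{document}
\title{A short proof of the greedy $k$-median guarantee for codebook generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Zhang, Danskin and Young choose codebooks for document images with a greedy algorithm for the fixed-cost $k$-median problem. Their main theorem says that it loses only a logarithmic factor, and only on the cost of the codebook. We prove this by stopping the algorithm early at a uniformly random threshold. The final value of the objective is at most the average distortion of the stopped runs, and the stopping rule itself bounds each of these distortions. The proof uses no induction, potential function or case analysis. It also gives their bound under the triangle inequality, with the factor 2 on the distortion reduced to 1.
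\end{abstract}

\section{INTRODUCTION}

A scanned page can be compressed by storing a few bitmaps, the {\em codebook}, and describing each glyph on the page by reference to one of them. The bits spent on the codebook are its {\em cost}, and the bits spent on the glyphs are its {\em distortion}. Zhang, Danskin and Young \cite{zdy} treat the minimization of their sum as a fixed-cost $k$-median problem. Their algorithm, Greedy $k$-median (GKM), repeatedly buys the pattern that saves the most distortion per unit of cost. Their main theorem bounds its cost plus distortion by
$$d(\opt)+\left(1+\ln\frac{\delta(\emptyset)}{c(\opt)}\right)c(\opt),$$
where $c(\opt)$ and $d(\opt)$ are the cost and distortion of an optimal codebook, and $\delta(\emptyset)$ is the cost of storing every glyph separately.

This paper contributes a simpler proof, in three steps:
\begin{description}
\item[Stop] the run as soon as no pattern saves more than $1/t$ times its cost, where $0<t\le1$.
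\item[Average] over $t$. A purchase of cost $a$ that saves $g$ is missed whenever $t\le a/g$, so missing it adds at least $a$ to the average distortion. This accounts for the whole cost of the codebook.
\item[Compare] each stopped run with the optimum. Its distortion is at most $d(\opt)+c(\opt)/t$, and integrating $1/t$ gives the logarithm.
\end{description}
All three statements in the analysis of \cite{zdy} follow: the bound above, the bound under the triangle inequality, and the invariant from which they were originally derived. No outside result is used.

\section{PREVIOUS WORK}

Hochbaum \cite{hochbaum} obtained a logarithmic factor on the whole objective by reduction to Chv\'atal's greedy set cover algorithm \cite{chvatal}. The sharper analysis in \cite{zdy} shows by induction that the excess distortion decays exponentially in the cost spent. The passage from this invariant to the theorem is deferred there to a full paper.

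The same greedy rule is known in facility location as {\em greedy augmentation} \cite{gk,cg}, and in submodular maximization as ROI-Greedy \cite{jin}. The inequality in our Claim is known from that work; only its proof is at issue here. The usual proofs follow the excess distortion as it falls. They use a logarithmic estimate while it is above $c(\opt)$ and a linear one afterwards, so the iteration that crosses this level needs its own argument. See \cite[Appendix C.2]{luo}, or \cite{zhu} for a generalization.

The shortest proof we know is that of Hajiaghayi, Mahdian and Mirrokni \cite[Appendix A]{hmm}. It joins the two estimates into a concave potential function, linear on one side of $c(\opt)$ and logarithmic on the other. It checks in each regime that an iteration cannot raise the potential, and then shows that the run ends in the linear regime.

Our argument owes two ideas to earlier work. Mahdian, Ye and Zhang \cite{myz} view augmentation as a gradual lowering of a multiplier on the costs, and apply the standard local-optimality inequality, (\ref{eq:compare}) below, at each level. They discretize the multiplier and combine the inequalities through a factor-revealing linear program. Summing over thresholds of the greedy ratio goes back to Lov\'asz's analysis of set cover \cite{lovasz}. What we add is the direct averaging step (\ref{eq:average}), which replaces the linear program, the potential function and the crossing argument. We have not seen the theorem proved this way.

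\section{THE GREEDY K-MEDIAN ALGORITHM}

An instance is a finite set $V$ of vertices with weights $c(v)\ge0$ and distances $d(u,v)\ge 0$, where $d(v,v)=0$. Distances may be asymmetric, and are infinite for missing edges. For $A\subseteq V$ write $d(u,A)=\min_{w\in A}d(u,w)$, with $d(u,\emptyset)=\infty$. The cost, distortion and {\em capped distortion} of $A$ are
$$c(A)=\sum_{w\in A}c(w),\qquad d(A)=\sum_{u\in V}d(u,A),\qquad
\delta(A)=\sum_{u\in V}\min(d(u,A),c(u)).$$
Let \opt{} be a set minimizing $c+d$.

\subsection{The algorithm.}

Put $\gain(A,v)=\delta(A)-\delta(A\cup\{v\})$ and $\rate(A,v)=\gain(A,v)/c(v)$. We read $0/0$ as $0$ and a positive number over $0$ as $\infty$. Adding $v$ lowers $c+\delta$ exactly when its rate exceeds 1, so the algorithm of \cite{zdy} can be written as follows.
\begin{tabbing}
GREEDY-K-MEDIAN($V,c,d$)\\
1. $S\leftarrow\emptyset$\\
2. {\em while\/} \= some $v\in V$ has $\rate(S,v)>1$\\
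3. \> add to $S$ a vertex of maximum rate\\
4. {\em return\/} $S$
\end{tabbing}
Ties are broken arbitrarily. From now on $S$ is the returned set.

The cap lets a glyph with no nearby pattern be stored on its own. That is, $S$ stands for the codebook $\hat S=S\cup\{u: d(u,S)>c(u)\}$, and by definition
$$c(\hat S)+d(\hat S)\le c(S)+\delta(S).$$
We therefore bound $c(S)+\delta(S)$. The guarantee of \cite{zdy} has to be read in this way, since on a single vertex the algorithm returns $\emptyset$, whose uncapped distortion is infinite.\footnote{For positive weights one may instead let the loop accept rate exactly 1. A vertex with $d(u,S)>c(u)$ has rate at least 1, so the returned set then has $d(S)=\delta(S)$. The proofs below apply to this version too.}

\subsection{Analysis.}

\noindent{\bf Claim\/}: {\em
Let $T\subseteq V$ have finite distortion, and let $\rho\ge1$ satisfy $\delta(\emptyset)\le d(T)+\rho\,c(T)$. Then
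$$c(S)+\delta(S)\le d(T)+(1+\ln\rho)\,c(T).$$}

\noindent{\bf Proof\/}:
For $0<t\le1$, let $S_t$ be the first set in the run at which no rate exceeds $1/t$. It exists because no rate exceeds 1 at the end.

The difference $\delta(S_t)-\delta(S)$ is the total gain of the iterations that come after $S_t$. An iteration of cost $a$ and gain $g$ begins with maximum rate $g/a\ge1$, so it comes after $S_t$ whenever $t\le a/g$. It thus contributes at least $g\cdot a/g=a$ to the integral of this difference. Summing over the iterations,
\begin{equation}\label{eq:average}
c(S)+\delta(S)\le\int_0^1\delta(S_t)\,dt.
\end{equation}

The term of a vertex $u$ in $\delta(S_t)$ would fall to at most $d(u,T)$ if we added the member of $T$ nearest to $u$, and no addition raises any term. Summing over $u$,
\begin{equation}\label{eq:compare}
\delta(S_t)\le d(T)+\sum_{w\in T}\gain(S_t,w)\le d(T)+c(T)/t.
\end{equation}
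Also $\delta(S_t)\le\delta(\emptyset)\le d(T)+\rho\,c(T)$. Hence the integral in (\ref{eq:average}) is at most
$$d(T)+c(T)\int_0^1\min(\rho,1/t)\,dt=d(T)+(1+\ln\rho)\,c(T).$$
This proves the Claim.

\medskip
The main theorem is the case $T=\opt$ and $\rho=\delta(\emptyset)/c(\opt)$. Here $\rho\ge1$ because $\delta(\emptyset)=c(V)$.

\medskip
\noindent{\bf Corollary 1\/}: {\em
For arbitrary non-negative weights,
$$c(S)+\delta(S)\le d(\opt)+\left(1+\ln\frac{\delta(\emptyset)}{c(\opt)}\right)c(\opt).$$}

\noindent If $c(\opt)=0$, the last term is read as $0$, and the bound is immediate from (\ref{eq:average}) and (\ref{eq:compare}).

Next suppose the weights obey the triangle inequality
\begin{equation}\label{eq:triangle}
c(u)\le c(w)+d(u,w)\qquad\mbox{for all }u,w\in V.
\end{equation}
Then $c(u)\le c(\opt)+d(u,\opt)$ for every $u$. Summing over $u$ shows that the Claim applies with $\rho=|V|$.

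\medskip
\noindent{\bf Corollary 2\/}: {\em
If (\ref{eq:triangle}) holds, then
$$c(S)+\delta(S)\le d(\opt)+(1+\ln|V|)\,c(\opt).$$}

The corresponding bound in \cite{zdy} has $2\,d(\opt)$ in place of $d(\opt)$. It is derived there from the inequality $\max_v c(v)\le c(\opt)+d(\opt)$. If only that is assumed, take $\rho=|V|\,(1+d(\opt)/c(\opt))$ and use $\ln(1+x)\le x$ to recover their bound.

\subsection{The invariant.}

We had no need of the invariant of \cite{zdy}, but it follows from the same two inequalities.

\medskip
\noindent{\bf Corollary 3\/}: {\em
If $c(\opt)>0$, then every set $A$ held during the run satisfies
$$\frac{\delta(A)-d(\opt)}{\delta(\emptyset)-d(\opt)}\le\exp(-c(A)/c(\opt)).$$}

\noindent{\bf Proof\/}:
Write $k=c(\opt)$, and call the numerator $x$ and the denominator $X$. Comparing \opt{} with $V$ gives $X\ge k>0$, so we may assume $0<x\le X$. Among the iterations that built $A$, those that come after $S_t$ have total gain $\max(0,\delta(S_t)-\delta(A))$. Counting only these iterations in the proof of (\ref{eq:average}), and then using (\ref{eq:compare}) and $\delta(S_t)\le\delta(\emptyset)$, gives
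\begin{align*}
c(A)&\le\int_0^1\max(0,\delta(S_t)-\delta(A))\,dt\\
&\le\int_0^{k/x}\bigl(\min(X,k/t)-x\bigr)\,dt=k\ln(X/x),
\end{align*}
which is the stated inequality.

\section{DISCUSSION}

The earlier proofs start from essentially the same fact as (\ref{eq:compare}), but solve it for the rate. They then divide by the excess distortion, which may be small or negative, and need a separate argument at termination. In effect they integrate the price of a saving over the distortion, whereas we integrate the distortion over the price $t$. In this direction one inequality covers the whole run, and termination is just its case $t=1$. The only use made of the form of $\delta$ is in (\ref{eq:compare}). With $\delta(T)$ in place of $d(T)$, that inequality holds for every non-increasing supermodular function, so the proof also gives the ROI-Greedy guarantee of \cite{jin}.

The integral can also be taken one pattern at a time. Assume (\ref{eq:triangle}). Assign each vertex to a nearest member of \opt{}, each member to itself, and let $n_w$ vertices be assigned to $w$. Their terms in $\delta(S_t)$ exceed their distances to $w$ by at most $\gain(S_t,w)\le c(w)/t$ in total. By (\ref{eq:triangle}) this excess is also at most $n_w c(w)$. So (\ref{eq:average}) gives
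$$c(S)+\delta(S)\le d(\opt)+\sum_{w\in\opt}(1+\ln n_w)\,c(w).$$
Each pattern is thus charged according to how often it is used, whatever the length of the document. Young \cite{young} obtains a related bound for general facility location by rounding a linear program.

Finally, the order of the arguments in (\ref{eq:triangle}) matters for directed graphs. It is printed in \cite{zdy} the other way round, as $c(w)\le c(u)+d(u,w)$. The two agree for undirected graphs, but for directed graphs the printed order does not imply the guarantee, even with the factor 2. To see this, take vertices $u,w,w_1,\dots,w_m$ and a large number $B$, and set
\begin{gather*}
c(u)=B^{m+1},\qquad c(w)=1,\qquad c(w_i)=1-2^{-i},\\
d(u,w)=0,\qquad d(u,w_i)=B^{m+1-i},\qquad d(w_i,w)=2^{-i}.
\end{gather*}
Let all other distances between distinct vertices be $B^{m+1}$. The printed inequality holds, as does the triangle inequality for $d$. Once $w_1,\dots,w_{i-1}$ have been chosen, each of $w_i,\dots,w_m,w$ has gain $(1+o(1))B^{m+2-i}$ as $B\to\infty$, while $u$ has rate at most 1. So GKM next takes $w_i$, the cheapest of them, and eventually spends more than $m-1$. Yet $\{w\}$ has cost plus distortion less than 2, so the guarantee would be $O(\log m)$. The order in (\ref{eq:triangle}) is the one that the derivation in \cite{zdy} uses, and the natural one for coding: a glyph can always be sent by sending a pattern and then a correction.

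\begin{thebibliography}{99}
\small
\bibitem{cg} M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. {\em SIAM J. Comput.} 34:803--824, 2005.

\bibitem{chvatal} V. Chv\'atal. A greedy heuristic for the set-covering problem. {\em Math. Oper. Res.} 4:233--235, 1979.

\bibitem{gk} S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. {\em J. Algorithms} 31:228--248, 1999.

\bibitem{hmm} M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

\bibitem{hochbaum} D. S. Hochbaum. Heuristics for the fixed cost median problem. {\em Math. Programming} 22:148--162, 1982.

\bibitem{jin} T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang and X. Xiao. Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization. {\em Proc. VLDB Endow.} 14(10):1756--1768, 2021.

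\bibitem{lovasz} L. Lov\'asz. On the ratio of optimal integral and fractional covers. {\em Discrete Math.} 13:383--390, 1975.

\bibitem{luo} H. Luo. Exact-quota facility location: a transfer framework and three approximation guarantees. arXiv:2611.18262, 2026.

\bibitem{myz} M. Mahdian, Y. Ye and J. Zhang. Approximation algorithms for metric facility location problems. {\em SIAM J. Comput.} 36:411--432, 2006.

\bibitem{young} N. E. Young. K-medians, facility location, and the Chernoff-Wald bound. {\em Proc. SODA}, 86--95, 2000.

\bibitem{zdy} Q. Zhang, J. M. Danskin and N. E. Young. A codebook generation algorithm for document image compression. {\em Proc. Data Compression Conference}, 1997. arXiv:cs/0205029.

\bibitem{zhu} Y. Zhu, S. Basu and A. Pavan. Regularized unconstrained weakly submodular maximization. arXiv:2408.04620, 2024.
\end{thebibliography}

\end{document}
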